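\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{A short proof of the doubly-exponential bounds for\\
value and strategy iteration in reachability games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hansen, Ibsen-Jensen and Miltersen showed that \emph{value iteration}
and \emph{strategy iteration} (started from the uniform strategy) take
$2^{m^{\Theta(N)}}$ iterations in the worst case to approximate, within
a fixed error, the value of a deterministic concurrent reachability
game with $N$ non-terminal positions and $m\geq 2$ actions per player
and position. We give a short and elementary proof of both their upper
and their lower bound. It needs no bounds on patience and no real
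algebraic geometry. It also gives sharper estimates: for error
$0<\epsilon<1$ and every $N\geq 1$, the worst case number of iterations
of either algorithm lies between
$\frac1m(1/\epsilon)^{(m-1)m^{N-1}}$ and
$\lceil N(9/\epsilon)^{m^N}\rceil$.
\end{abstract}

\section{Introduction}

\subsection{Statement of problem and overview of results}

In this paper a \emph{reachability game} is a finite, two-player,
zero-sum concurrent reachability game with deterministic transitions
\cite{AHK,Everett}. It has non-terminal positions $1,\ldots,N$, where
$N\geq1$, and two absorbing terminal positions, $\mathrm{TRAP}=0$ and
$\mathrm{GOAL}=N+1$. At a non-terminal position $i$, Players I and II
simultaneously pick actions $a,b\in\{1,\ldots,m\}$, where $m\geq2$, and
play moves to a position $\pi(i,a,b)$. Player I wins if GOAL is ever
reached. The \emph{value} $v_i$ is the supremum of the winning
probabilities he can guarantee from $i$. A \emph{stationary} strategy
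$x$ uses a fixed distribution $x_i=(x_{i,1},\ldots,x_{i,m})$ at each
position $i$. It is \emph{$\epsilon$-optimal} if it guarantees
$v_i-\epsilon$ from every $i$.

A \emph{valuation} is a vector $u=(u_0,\ldots,u_{N+1})$ with entries in
$[0,1]$. Vectors are compared coordinatewise, and a scalar added to a
vector is added to each coordinate. Let $A_i(u)$ be the matrix game
$(u_{\pi(i,a,b)})_{a,b}$, in which the row player maximizes, and put
\[
F_i(u)=\val(A_i(u))\quad(1\leq i\leq N),\qquad
F_0(u)=u_0,\qquad F_{N+1}(u)=u_{N+1}.
\]
The map $F$ takes valuations to valuations, and it is monotone and
continuous. We study the following two algorithms, in exact real
arithmetic.

\begin{description}
\item[Value iteration.] Start from $\tilde v^0=(0,\ldots,0,1)$ and put
$\tilde v^{t+1}=F(\tilde v^t)$.
\item[Strategy iteration \cite{CAH}.] Let $x^1$ be uniform at every
position. Given $x^t$, let $v^t_i$ be the probability of reaching GOAL
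from $i$ when Player II uses a best reply $y^t$ to $x^t$. If
$F_i(v^t)>v^t_i$, let $x^{t+1}_i$ be any optimal row strategy in
$A_i(v^t)$. Otherwise let $x^{t+1}_i=x^t_i$.
\end{description}

Hansen, Ibsen-Jensen and Miltersen \cite{HIM} proved that both
algorithms have worst case complexity $2^{m^{\Theta(N)}}$. Their hard
instance is \emph{Generalized Purgatory} $P(N,m)$, which for $m=2$ is
due to Hansen, Kouck\'y and Miltersen \cite{HKM}. Its initial position
is $1$, and its transitions are
\[
\pi(i,a,b)=
\begin{cases}
i+1&\text{if }a=b,\\
1&\text{if }a<b,\\
0&\text{if }a>b.
\end{cases}
\]
So Player I has to match his opponent's number $N$ times running. Too
low a guess sends him back to the start, and too high a guess is fatal.

We reprove their theorem in the following explicit form, for all
$N\geq1$, $m\geq2$ and $0<\epsilon<1$.
\begin{enumerate}
\item \emph{Upper bound} (Theorem~\ref{thm-upper}). On every
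reachability game, both algorithms are within $\epsilon$ of the values
as soon as $t\geq N(9/\epsilon)^{m^N}$.
\item \emph{Lower bound} (Corollary~\ref{cor-one} and
Theorem~\ref{thm-lower}). All non-terminal positions of $P(N,m)$ have
value $1$, but for every $t\geq1$,
\[
\tilde v^t_1\;\leq\;v^t_1\;\leq\;
1-\bigl(1+(m-1)t\bigr)^{-1/((m-1)m^{N-1})}.
\]
Hence error at most $\epsilon$ requires
$t\geq\frac1m(1/\epsilon)^{(m-1)m^{N-1}}$.
\end{enumerate}
For fixed $\epsilon$, the worst case number of iterations is therefore
$2^{\Theta(m^N)}$ as $m^N\to\infty$. The case $N=1$ gives the
exponential lower bound for one position. We check after each theorem
that it contains the corresponding bounds of \cite{HIM}. As an
illustration, after $10^8$ iterations on $P(7,2)$ our estimate says
that $v^t_1<0.2502$. The experiment reported in \cite{HIM} gave $0.248$.

\subsection{Overview of proof techniques}

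The proofs in \cite{HIM} revolve around \emph{patience}, the reciprocal
of the least positive probability used by a strategy. For the lower
bound, a carefully tuned strategy of Player II shows that time bounded
Purgatory has small value. It follows that good strategies have large
patience. A sequence of seventeen lemmas, which determines the best
reply $y^t$ in every iteration, then shows that patience grows slowly
under strategy iteration.

We keep two ingredients of that proof: the solution of the matrix games
of Purgatory \cite[Lemma~17]{HIM}, which we rederive, and the insight
that position $1$ evolves as in the one-position game
\cite[Lemma~28]{HIM}. The rest is replaced by two inequalities for the
relative gaps $d_i=1-v^t_1/v^t_{i+1}$. First, $d_1$ decays only
polynomially in $t$. For this it is enough that Player II \emph{may}
choose action $1$, so his best reply never has to be identified.
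Second, the general inequality $v^t\leq F(v^t)$ reads
$d_{i-1}\leq d_i^m$. Thus the error $d_N=1-v^t_1$ is at least
$d_1^{1/m^{N-1}}$. This one argument covers both algorithms and all
$N$.

The upper bound in \cite{HIM} rests on a patience bound that Hansen
\emph{et al.}\ \cite{HKLMT} obtain by real algebraic geometry. Later,
Oliu-Barton \cite{OB} bounded the closely related rate of convergence
of discounted values, using the determinant method of Attia and
Oliu-Barton \cite{AO}; see also \cite[Appendix~A]{ACIT}. Our argument
uses only sorting and the pigeonhole principle. Some early iterate $u$
of value iteration satisfies $F(u)\leq u+\delta$ with $\delta$ small.
We go through the positions in increasing order of $u_i$, and make the
inequality exact at each of them by contracting a short interval just
above its valuation. Each step takes roughly an $m$-th root of the
error. After $N$ steps we have a vector $w\leq u$, close to $u$, with
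$F(w)\leq w$. This certifies that the values are not much larger
than $u$.

Several elements of this argument have precedents. Such certificates go
back to Everett \cite{Everett}. Ordering the positions and giving each
its own scale occurs in de Alfaro, Henzinger and Kupferman \cite{AHK}
and in Miltersen \cite{M}. The latter paper shows that
$(m-1)m^{N-1}$ is the optimal exponent of $1/\epsilon$ for patience as
$\epsilon\to0$, with constants that may depend on the game. Asadi and
Chatterjee \cite{AC} and Asadi \emph{et al.}\ \cite{ACIT} alter the
gaps between sorted values to obtain certificates with short
descriptions. Finally, comparing a probability with the tail that
follows it, as we do in Lemma~\ref{lem-contract}, is used for a lower
bound in \cite[Theorem~6]{HIM}.

\section{Theorems and Proofs}

\subsection{The connection between approximate fixed points and the
complexity of the two algorithms}

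We take two textbook facts for granted. One is the minimax theorem for
matrix games. The other concerns finite Markov decision processes
\cite[Chapter~7]{Puterman}: against a stationary strategy $x^t$,
Player II has a pure stationary reply $y^t$ that is best from all
positions at once, and the resulting probabilities satisfy
\begin{equation}\label{eq-bellman}
v^t_i=\min_b\sum_a x^t_{i,a}\,v^t_{\pi(i,a,b)}\qquad(1\leq i\leq N).
\end{equation}

The following comparison of the algorithms is due to Chatterjee,
de Alfaro and Henzinger \cite{CAH}. We include a proof for
completeness.\footnote{In \cite{HIM} it is quoted as
$\tilde v^t\leq v^t$. With the present indexing, which is also that of
\cite{HIM}, a shift by one is needed for general games, though not for
$P(N,m)$.}

\begin{lemma}\label{lem-basic}
In every reachability game and for all $t\geq1$,
\[
v^t\leq F(v^t)\leq v^{t+1},\qquad
\tilde v^{t-1}\leq\tilde v^t,\qquad
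\tilde v^{t-1}\leq v^t\leq v.
\]
\end{lemma}

\begin{proof}
Write $u=v^t$ and $u'=v^{t+1}$. By \eqref{eq-bellman}, $x^t_i$
guarantees $u_i$ in $A_i(u)$. Hence $u\leq F(u)$, and $x^{t+1}_i$ is
optimal in $A_i(u)$ in both cases of the update rule.

Suppose that $\Delta=\max_i(u_i-u'_i)$ is positive, and let $S$ be the
set of positions attaining it. These are non-terminal. For $i\in S$,
let $J$ be the random successor of $i$ under $(x^{t+1},y^{t+1})$. Then
\[
\Delta=u_i-u'_i\leq F_i(u)-u'_i\leq\mathbb E[u_J-u'_J]\leq\Delta .
\]
Equality holds throughout. So $F_i(u)=u_i$, which means
$x^{t+1}_i=x^t_i$, and $J\in S$ with probability $1$. Thus $y^{t+1}$
confines play to $S$ against $x^t$ as well. This gives $u_i=0$ on $S$,
contradicting $\Delta>0$. Therefore $u\leq u'$, and
\eqref{eq-bellman} yields
$u'_i\geq\min_b\sum_a x^{t+1}_{i,a}u_{\pi(i,a,b)}=F_i(u)$.

The inequalities for $\tilde v^{t-1}$ follow by induction from
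$\tilde v^0\leq\tilde v^1$ and $\tilde v^0\leq v^1$, because $F$ is
monotone. Finally, $v^t\leq v$ since $x^t$ guarantees $v^t$.
\end{proof}

For $c\in[0,1]$ and $\eta\in(0,1]$, define
\[
\phi_{c,\eta}(z)=
\begin{cases}
z&\text{if }z\leq c,\\
c&\text{if }c\leq z\leq c+\eta,\\
z-\eta&\text{if }z\geq c+\eta.
\end{cases}
\]
This map contracts $[c,c+\eta]$ to a point. It is non-decreasing, maps
$[0,1]$ into itself, and satisfies
$z-\eta\leq\phi_{c,\eta}(z)\leq z$. We apply it to vectors and matrices
entry by entry. The next lemma is the heart of the upper bound.

\begin{lemma}\label{lem-contract}
Let $A$ be a matrix with $m$ columns and entries in $[0,1]$. If
$\val(A)\leq c+(\eta/2)^m$, then $\val(\phi_{c,\eta}(A))\leq c$.
\end{lemma}

\begin{proof}
Write $\phi=\phi_{c,\eta}$. Let $q$ be an optimal column strategy in
$A$, with the columns ordered so that $q_1\geq\cdots\geq q_m$. Put
$s_k=(\eta/2)^m+\sum_{j>k}q_j$ for $0\leq k\leq m$. There is a
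$k\geq1$ with $s_k\leq\eta q_k$. Otherwise we would have
$s_{k-1}=s_k+q_k<(2/\eta)s_k$ for all $k\geq1$, and so
$1<s_0<(2/\eta)^ms_m=1$.

In $\phi(A)$, let the column player use only columns $1,\ldots,k$, with
probabilities proportional to $q_1,\ldots,q_k$. It suffices to show
that $\sum_{j\leq k}q_j(\phi(z_j)-c)\leq0$ for each row
$(z_1,\ldots,z_m)$ of $A$. This is clear if $\phi(z_j)\leq c$ for all
$j\leq k$. If not, some $j\leq k$ has $\phi(z_j)=z_j-\eta$, and its
weight $q_j$ is at least $q_k$. Then
\begin{align*}
\sum_{j\leq k}q_j(\phi(z_j)-c)
&\leq\sum_{j\leq k}q_j(z_j-c)-\eta q_k\\
&=\sum_{j=1}^m q_j(z_j-c)+\sum_{j>k}q_j(c-z_j)-\eta q_k
\;\leq\;s_k-\eta q_k\;\leq\;0,
\end{align*}
where we used the optimality of $q$ and $c-z_j\leq1$.
\end{proof}

We apply this lemma once for each position.

\begin{lemma}\label{lem-residual}
Let $0<\epsilon<1$, and let $u$ be a valuation with $u_{N+1}=1$ and
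$F(u)\leq u+(\epsilon/9)^{m^N}$. Then $u\geq(1-\epsilon)v$.
\end{lemma}

\begin{proof}
Number the non-terminal positions so that $u_1\leq\cdots\leq u_N$. Put
$\delta_k=9(\epsilon/9)^{m^{N-k}}$ and $\eta_k=2\delta_k/3$. Then
$\delta_N=\epsilon$. Since $m\geq2$, we have
$\delta_{k-1}=9(\delta_k/9)^m\leq(\delta_k/3)^m\leq\delta_k/3$ for
$1\leq k\leq N$, and therefore
\begin{equation}\label{eq-delta}
\delta_{k-1}\leq(\eta_k/2)^m
\qquad\text{and}\qquad
\delta_{k-1}+\eta_k\leq\delta_k .
\end{equation}
Define valuations $w^0=u$ and $w^k=\phi_{c_k,\eta_k}(w^{k-1})$, where
$c_k=w^{k-1}_k$, for $k=1,\ldots,N$. Step $k$ keeps the coordinates
$1,\ldots,N$ sorted and lowers every coordinate by an amount between
$0$ and $\eta_k$. So the hypothesis and \eqref{eq-delta} give
\begin{equation}\label{eq-close}
F(u)-\delta_k\leq w^k\leq u\qquad(0\leq k\leq N).
\end{equation}

Let $w=w^N$. We claim that $F(w)\leq w$. Fix a non-terminal position
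$k$. By \eqref{eq-close} and \eqref{eq-delta},
\[
\val(A_k(w^{k-1}))\leq F_k(u)\leq c_k+\delta_{k-1}
\leq c_k+(\eta_k/2)^m .
\]
As $A_k(w^k)=\phi_{c_k,\eta_k}(A_k(w^{k-1}))$,
Lemma~\ref{lem-contract} gives $F_k(w^k)\leq c_k$. No step $j\geq k$
changes coordinate $k$, because $w^{j-1}_k\leq w^{j-1}_j=c_j$. Hence
$F_k(w)\leq F_k(w^k)\leq c_k=w_k$, as claimed.

Now let Player II use an optimal column strategy of $A_k(w)$ at each
non-terminal position $k$. Whatever Player I does, the expectation of
$w$ at the current position never increases. Since $w\geq0$, the
probability of being at GOAL after any given number of moves from $i$
is at most $w_i/w_{N+1}$. By \eqref{eq-close}, $w_i\leq u_i$ and
$w_{N+1}\geq1-\epsilon$. Thus $v_i\leq u_i/(1-\epsilon)$.
\end{proof}

\begin{theorem}\label{thm-upper}
Consider a reachability game with $N\geq1$ non-terminal positions and
$m\geq2$ actions. If $0<\epsilon<1$ and $t\geq N(9/\epsilon)^{m^N}$,
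then both $\tilde v^t$ and $v^t$ lie between $(1-\epsilon)v$ and $v$.
In particular, $x^t$ is $\epsilon$-optimal.
\end{theorem}

\begin{proof}
The sequence $\tilde v^s$ is non-decreasing, and
$\sum_{i=1}^N\tilde v^s_i$ stays in $[0,N]$. So some
$s\in\{0,\ldots,t-1\}$ has
$F(\tilde v^s)=\tilde v^{s+1}\leq\tilde v^s+N/t$. By
Lemma~\ref{lem-residual},
$(1-\epsilon)v\leq\tilde v^s\leq\tilde v^{t-1}$. By
Lemma~\ref{lem-basic}, both $\tilde v^t$ and $v^t$ lie between
$\tilde v^{t-1}$ and $v$.
\end{proof}

For $\epsilon\leq1/2$ we have
$N(9/\epsilon)^{m^N}\leq(18/\epsilon)^{m^N}\leq(1/\epsilon)^{6m^N}$.
This gives the bound $(1/\epsilon)^{m^{O(N)}}$ of
\cite[Theorem~5]{HIM}.\footnote{Any other constant below $1$ can
replace $1/2$, with a different constant in place of $6$. A bound of
this form has to be read with $\epsilon$ bounded away from $1$: it
tends to $1$ as $\epsilon\to1$, whereas on a path of $N$ positions
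value iteration needs $N$ iterations for every $\epsilon<1$.}

\subsection{The matrix games and the value of Generalized Purgatory}

From now on the game is $P(N,m)$, and all valuations have $u_0=0$ and
$u_{N+1}=1$. The matrix $A_i(u)$ has $u_{i+1}$ on the diagonal, $u_1$
above it and $0$ below it. Its first column shows that
\begin{equation}\label{eq-column}
F_i(u)\leq u_{i+1}\qquad(1\leq i\leq N).
\end{equation}
The uniform strategy matches the opponent with probability $1/m$ in
each round, so by Lemma~\ref{lem-basic},
\begin{equation}\label{eq-positive}
v^t_i\geq v^1_i\geq m^{-(N+1-i)}>0\qquad(1\leq i\leq N+1).
\end{equation}

\begin{lemma}\label{lem-matrix}
Let $1\leq i\leq N$, suppose that $0<u_1<u_{i+1}$, and put
$d=1-u_1/u_{i+1}$. Then
\[
F_i(u)=\frac{u_1}{1-d^m},
\]
and every optimal row strategy $p$ in $A_i(u)$ has
$p_1=1/(1+d+\cdots+d^{m-1})$.
\end{lemma}

\begin{proof}
Let $\sigma=1+d+\cdots+d^{m-1}$, and divide the matrix by $u_{i+1}$.
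For a row strategy $p$, put $P_b=p_1+\cdots+p_b$ and $P_0=0$. Its
payoff against column $b$ is
$\gamma_b=p_b+(1-d)P_{b-1}=P_b-dP_{b-1}$. By telescoping,
\[
\sum_{b=1}^m d^{m-b}\gamma_b=P_m=1 .
\]
So $\min_b\gamma_b\leq1/\sigma$, with equality exactly when every
$\gamma_b$ equals $1/\sigma$. The strategy $p_a=d^{a-1}/\sigma$ attains
equality. Hence every optimal $p$ has $p_1=\gamma_1=1/\sigma$, and
$F_i(u)=u_{i+1}/\sigma=u_1/((1-d)\sigma)=u_1/(1-d^m)$.
\end{proof}

\begin{corollary}\label{cor-one}
Every non-terminal position of $P(N,m)$ has value $1$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem-basic} and continuity, $u=\lim_t v^t$ exists and
satisfies $F(u)=u\leq v$. Also $u_1>0$. By Lemma~\ref{lem-matrix},
$u_1<u_{i+1}$ implies $u_1<F_i(u)=u_i$. If $u_1<1=u_{N+1}$, applying
this for $i=N,\ldots,1$ gives $u_1<u_1$. So $u_1=1$, and
\eqref{eq-column} gives $u_1\leq u_2\leq\cdots\leq u_N$.
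\end{proof}

\subsection{Strategy iteration and the lower bound}

Beyond Lemma~\ref{lem-basic}, we need just one fact about the run of
strategy iteration: the valuations of positions $1$ and $2$ approach
each other slowly. (If $N=1$, position $2$ is GOAL.)

\begin{lemma}\label{lem-gap}
For all $t\geq1$, we have
$1-v^t_1/v^t_2\geq(1+(m-1)t)^{-1/(m-1)}$.
\end{lemma}

We first derive the lower bound from this lemma, and prove the lemma
afterwards.

\begin{theorem}\label{thm-lower}
For all $N\geq1$, $m\geq2$ and $t\geq1$, the valuations computed on
$P(N,m)$ satisfy
\[
\tilde v^t_1\;\leq\;v^t_1\;\leq\;
1-\bigl(1+(m-1)t\bigr)^{-1/((m-1)m^{N-1})}.
\]
\end{theorem}

\begin{proof}
Put $u=v^t$ and $d_i=1-u_1/u_{i+1}$ for $1\leq i\leq N$. By
\eqref{eq-positive} and Lemma~\ref{lem-gap}, $0<u_1<u_2$. By
Lemma~\ref{lem-basic} and \eqref{eq-column},
$u_i\leq F_i(u)\leq u_{i+1}$. So Lemma~\ref{lem-matrix} applies at
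every non-terminal position and gives $u_i\leq u_1/(1-d_i^m)$. For
$2\leq i\leq N$ this says that $d_{i-1}\leq d_i^m$. Therefore
\[
(1+(m-1)t)^{-1/(m-1)}\leq d_1\leq d_N^{m^{N-1}}=(1-v^t_1)^{m^{N-1}},
\]
which is the second inequality.

For the first, the only non-terminal position at which $\tilde v^1$ is
non-zero is $N$, and there $\tilde v^1_N=1/m\leq v^1_N$. So
$\tilde v^1\leq v^1$, and inductively
$\tilde v^{t+1}=F(\tilde v^t)\leq F(v^t)\leq v^{t+1}$.
\end{proof}

\begin{corollary}\label{cor-lower}
Run either algorithm on $P(N,m)$ for $t\geq1$ iterations, and let $z$
be the resulting valuation of the initial position.
\begin{enumerate}
\item[(a)] If $0<\epsilon<1$ and
$t<\frac1m(1/\epsilon)^{(m-1)m^{N-1}}$, then $z<1-\epsilon$.
\item[(b)] If $t\leq2^{m^{N-k}}$ for a real $k\leq N-1$, then
$z<3m^{-k}$. If moreover $k\leq N-2$, then $z<2m^{-k}$.
\end{enumerate}
\end{corollary}

\begin{proof}
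Since $1+(m-1)t\leq mt$, we have $z\leq1-(mt)^{-1/((m-1)m^{N-1})}$.
This gives (a). For (b), use $1-e^{-y}\leq y$ and $m-1\geq m/2$ to get
\[
z\leq\frac{2\ln(mt)}{m^N}
\leq2\Bigl(\ln2+\frac{\ln m}{m^{N-k}}\Bigr)m^{-k},
\]
and note that $\ln2<0.7$, $(\ln m)/m<0.4$ and $(\ln m)/m^2<0.2$.
\end{proof}

For $N=1$, Theorem~\ref{thm-lower} and part (a) contain the
one-position bounds \cite[Theorem~6 and Corollary~7]{HIM}. Part (b)
contains \cite[Theorem~8]{HIM}. (Those two theorems are phrased in terms
of the value of the game with time limit $t$, which is $\tilde v^t_1$.)
With $N\geq2$ and $k=N/2$, part (b) says that both algorithms stay below
$3m^{-N/2}$ for $2^{m^{N/2}}$ iterations. This contains the main lower
bounds \cite[Corollary~9 and Theorem~12]{HIM}; for strategy iteration,
the bound there is $4m^{-N/2}$ for $2^{m^{N/4}}$ iterations and large
$N$.

\begin{proof}[Proof of Lemma~\ref{lem-gap}]
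Put $n=m-1$ and $g(d)=1-1/(1+d+\cdots+d^n)$. We first show that
\begin{equation}\label{eq-g}
g(d)^{-n}\leq d^{-n}+n\qquad(0<d\leq1).
\end{equation}
Let $r=1/d$ and $S_k=1+r+\cdots+r^k$. The ratios
$S_k/S_{k-1}=r+1/S_{k-1}$, for $k=1,\ldots,n$, are decreasing, and the
last one is $h=1/g(d)$. Multiplying the first $n-1$ of them gives
$S_{n-1}\geq h^{n-1}$. Hence
$h^n-r^n\leq nh^{n-1}(h-r)=nh^{n-1}/S_{n-1}\leq n$, which is
\eqref{eq-g}.

Now let $\alpha_t=1-x^t_{1,1}$ and $\beta_t=1-v^t_1/v^t_2<1$. Taking
$i=b=1$ in \eqref{eq-bellman} gives $v^t_1\leq x^t_{1,1}v^t_2$, that
is, $\beta_t\geq\alpha_t$. So it is enough to prove, by induction on
$t$, that $\alpha_t>0$ and $\alpha_t^{-n}\leq1+nt$.

For $t=1$ this follows from \eqref{eq-g}, as $\alpha_1=1-1/m=g(1)$.
Suppose it holds for $t$. If the strategy at position $1$ is kept, then
$\alpha_{t+1}=\alpha_t$. Otherwise, since $0<\beta_t<1$,
Lemma~\ref{lem-matrix} gives $\alpha_{t+1}=g(\beta_t)>0$, and
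\[
\alpha_{t+1}^{-n}\leq\beta_t^{-n}+n\leq\alpha_t^{-n}+n\leq1+n(t+1).
\qedhere
\]
\end{proof}

\end{document}
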